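# AN APPROXIMATION METHOD WHOSE BOUNDED PATHS CONVERGE TO LOCAL MINIMA FOR ALMOST EVERY TILT OF EVERY LIPSCHITZ FUNCTION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Summary

Suppose that at any point $x$ of $\mathbb R^d$ we can observe a random vector with distribution $H(y\mid x)$ and unknown mean $M(x)$, and that we wish to solve $M(x)=\alpha$. For $d=1$, Blum [1] proved that the method of Robbins and Monro [2] converges with probability one. He needs no continuity of $M$, but he requires $M-\alpha$ to change sign only once.

We also do without continuity, and we drop the sign condition and allow any dimension. We assume that $M$ is almost everywhere the gradient of a locally Lipschitz function $f$. For $d=1$ this is true of every locally bounded measurable $M$. The roots sought are the local minima of the tilted function
$$f_\alpha(x)=f(x)-\alpha\cdot x .$$

The earlier results known to us on convergence to a single point rest on some structure of $f$. Tadić [3] and Dereich and Kassing [4] assume smoothness and a Łojasiewicz inequality. Convergence to a local minimum for almost every $\alpha$ follows for smooth $f$ from Sard's theorem and the work of Pemantle [5]. It was extended in [6] and [7] to functions which are definable in an o-minimal structure and are also weakly convex or subdifferentially regular. Li [8] and Li and Hu [9] show that with bounded noise it fails for general semialgebraic $f$. For definable $f$, it is also shown in [9] that normal noise excludes certain false limits.

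For arbitrary Lipschitz $f$, smoothing methods give limit points which are stationary in Clarke's sense [10], [11]. For a typical function with a given Lipschitz bound, however, every point has that property [12]. The annealing method of Gelfand and Mitter [13] finds global minima of smooth functions, but it converges only in probability.

We use the Robbins–Monro recursion with an added normal term, as in [13]. Its temperature is lowered by successive halvings and is of order $(\log t_n)^{-p}$, where $t_n$ is the sum of the gains used so far. Assume that the observations have locally bounded second moments, and that the gains are nonincreasing, not summable, and summable to some power less than two. We prove the following.

* If $1<p<2$, then for every locally Lipschitz $f$ and almost every $\alpha$, almost every bounded path converges to a single point. This point is a strict local minimum of $f_\alpha$ with quadratic growth (Theorem 2).
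* If $p>1$, then for every $\alpha$ the limit points $z$ of almost every bounded path satisfy $f_\alpha(x)\ge f_\alpha(z)-O(|x-z|^q)$ for $1<q<p/(p-1)$. A standard growth condition makes almost every path bounded (Theorem 1).
* Both assertions about bounded paths hold when only noisy values of $f$ are observed (Theorem 3).
* The range $1<p<2$ is exact in every dimension (Theorem 4).

The added term is much larger than the Robbins–Monro correction, and we claim no rate of convergence.

The relation between temperature, time and the depth of a well comes from the theory of annealing, as does the path argument in Lemma 2; see Hajek [14] and Holley, Kusuoka and Stroock [15]. Lemma 5 compares the recursion with a diffusion. For bounded measurable drift, a discretization error of order $1/2$ is given in [16]. We need an order close to one, and obtain it from a cancellation peculiar to gradients. Lemma 6 has a semialgebraic precedent in [17].

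## 2. Approximation of a root of a vector regression equation

Let $H(y\mid x)$ be Borel measurable in $x$, and assume:

**A.** $M$ is bounded on bounded sets, and $M=\nabla f$ almost everywhere for a locally Lipschitz function $f$.

**B.** $\int|y-M(x)|^2\,dH(y\mid x)$ is bounded on bounded sets.

The following condition is used only to ensure that the paths are bounded.

**C.** The integral in B is bounded on $\mathbb R^d$, and for some $c>0$ we have $|M(x)|\le c(1+|x|)$ and $x\cdot M(x)\ge |x|^2/c-c$.

Let $\{a_n\}$ be positive and nonincreasing, with
$$\sum a_n=\infty,\qquad \sum a_n^{\nu}<\infty\quad\text{for some }\nu<2. \tag{2.1}$$
For instance, $a_n=n^{-\gamma}$ with $1/2<\gamma\le1$ will do. Put $t_n=a_1+\dots+a_{n-1}$ and fix $p>0$. Let $n_0=1$, and for $k\ge1$ let $n_k$ be the first $n$ with $t_n\ge\exp(2^{k/p})$. Write $\tau_k=t_{n_k}$.

The indices $n_{k-1}\le n<n_k$, and the times between $\tau_{k-1}$ and $\tau_k$, form *stage* $k$. In this stage we set $T_n=2^{-k}$. Starting from any $x_1$, define
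$$x_{n+1}=x_n+a_n(\alpha-y_n)+\sqrt{2a_nT_n}\,\zeta_n . \tag{2.2}$$
Here $y_n$ has distribution $H(y\mid x_n)$ given the past, and $\zeta_n$ is a standard normal vector independent of the past and of $y_n$. Since $a_n=O(n^{-1/2})$ and $t_n=O(n)$,
$$1/T_n=O\big((\log(1/a_n))^p\big). \tag{2.3}$$

For the rest of this section $p>1$. We put
$$D_k=2^{-k(1-1/p)},\qquad \eta_k=k^22^{-k}.$$
Thus $D_k$ decreases geometrically and $\eta_k=o(D_k)$. The length of stage $k$ is asymptotic to $\exp(2^kD_k)$.

We first study a periodic model. Let $g,g_1,g_2,\dots$ be functions on a cubical torus, each with Lipschitz constant at most $L$, such that $|g_k-g|\le L2^{-k}$. We also regard them as periodic functions on $\mathbb R^d$. Only Section 3 needs $g_k\ne g$. Let $b_k$ be a Borel version of $\nabla g_k$ with $|b_k|\le L$. In stage $k$ the model is
$$x_{n+1}=z_n+\sqrt{2a_nT_n}\,\zeta_n,\qquad z_n=x_n-a_nY_n, \tag{2.4}$$
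where
$$E(Y_n\mid\mathcal F_n)=b_k(x_n),\qquad E(|Y_n|^2\mid\mathcal F_n)\le CT_n^{-2}.$$
The field $\mathcal F_n$ contains the past up to $x_n$. The field $\mathcal F_n'$ also contains $Y_n$, and $\zeta_n$ is independent of it.

We compare (2.4) with the diffusion which in stage $k$ satisfies
$$dX_t=-b_k(X_t)\,dt+\sqrt{2T}\,dB_t,\qquad T=2^{-k}. \tag{2.5}$$
It exists and is unique in law by Girsanov's theorem. Within a stage it is symmetric with respect to the probability measure $\pi$ proportional to $e^{-g_k/T}dx$, and its Dirichlet form is $T\int|\nabla v|^2d\pi$. We write $P_{k,x}$ for its law when $X_{\tau_k}=x$. The sets of limit points of $x_n$ and $X_t$ on the torus are denoted by $\Lambda$ and $\Lambda^X$. Constants $C$ may change from line to line, but do not depend on the stage or the starting point.

We need three known facts, taken from [18, Chapter III], [19] and [20, Chapter 13], respectively.

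**LEMMA 1.** (a) *For $1<r<2$, a symmetric Markov semigroup extends to an analytic semigroup of contractions of $L^r$ in the sector $|\arg t|<\pi(1-1/r)$. By Cauchy's formula, its time derivative has norm at most $C/((r-1)t)$ for real $t>0$.*

(b) *Let $b$ and $\kappa$ be measurable, with $|b|\le L$ and $0\le\kappa\le1$. Let $u$ be a strong solution of $\partial_tu+\Delta u-b\cdot\nabla u-\kappa u=0$ in a unit cylinder, and let $1<r<\infty$. In a smaller cylinder, the $L^r$ norms of $\partial_tu$, $\nabla u$ and $\nabla^2u$ are at most $C\|u\|_{L^r}$. For any $\rho<1$ and large $r$, the same bound holds for $\sup|u|$, $\sup|\nabla u|$ and the spatial $\rho$-Hölder constant of $\nabla u$.*

(c) *A concave function on $\mathbb R^d$ has a second order Taylor expansion at almost every point. At almost every point the matrix of this expansion is also the derivative of the gradient, relative to the set where the gradient exists.*

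Let $K(x,h)$ be the connected component of $\{g<g(x)+h\}$ which contains $x$.

**LEMMA 2.** *Let $k$ be large and let $X_{\tau_{k-1}}=x$ be arbitrary. With probability at least $1-2^{-k}$,*

(i) $g(X_t)<g(x)+D_k+\eta_k$ *throughout stage $k$;*

(ii) $g(X_{\tau_k})\le g(x)+\eta_k$;

(iii) $g\ge g(X_{\tau_k})-\eta_k$ *on* $K(X_{\tau_k},D_k-\eta_k)$.

PROOF. Write $T=2^{-k}$, $D=D_k$ and $\eta=\eta_k$. Shift time so that the stage is $[0,S]$, where $S\sim e^{D/T}$. Subtract a constant from $g$ and $g_k$ so that $g(x)=0$. The measure $d\mu=e^{-g_k/T}dy$ is invariant, and its density is within a constant factor of $e^{-g/T}$.

For every starting point $y$ and every $\phi\ge0$,
$$E_y\exp\Big(\max_{t\le T}\frac{g(X_t)-g(y)}T\Big)\le C,\qquad E_y\phi(X_T)\le C\Big(T^{-d}\int\phi^2dx\Big)^{1/2}. \tag{2.6}$$
The first bound follows from $|X_t-y|\le LT+\sqrt{2T}|B_t|$. The second follows from the Schwarz inequality, since the Girsanov density on $[0,T]$ has second moment at most $e^{L^2/2}$.

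By (2.6), $g(X_t)\le\eta/2$ on $[0,T]$ except with probability $Ce^{-k^2/2}$. Also, for any measurable set $A$ of paths, the probability that $g(X_T)\le\eta/2$ and that the path after time $T$ lies in $A$ is at most
$$C\big(T^{-d}e^{k^2/2}P_\mu(A)\big)^{1/2}.$$
Invariance gives $P_\mu\{g(X_{S-T})>\eta\}\le Ce^{-k^2}$. Dividing the stage into intervals of length $T$, and using invariance and (2.6), we also have
$$P_\mu\Big\{\max_{t\le S}g(X_t)\ge D+\eta\Big\}\le \frac{CS}{T}\int e^{(g-D-\eta)/T}d\mu\le CT^{-1}e^{-k^2}.$$
So (i) and (ii) fail with probability $o(2^{-k})$.

For (iii), let $v_t$ be the density of $X_t$ with respect to $\pi$, and let $\mathcal L$ be the generator. By (2.6), $\|v_T\|_{L^2(\pi)}\le e^{C/T}$. Symmetry and a second use of (2.6) give $v_t\le e^{C/T}$ for $t\ge2T$. With $r=1+T$ it follows that $\|v_{2T}\|_{L^r(\pi)}\le C$. Lemma 1(a) now gives $\|\mathcal Lv_S\|_{L^1(\pi)}\le C/(TS)$. The function $w=(1+v_S)^{1/2}$ therefore satisfies
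$$\int w^2d\pi=2,\qquad \int|\nabla w|^2d\pi=-\frac1{4T}\int\log(1+v_S)\,\mathcal Lv_S\,d\pi\le CT^{-3}e^{-D/T}. \tag{2.7}$$

Divide the torus into congruent cubes with side between $T$ and $2T$. There are at most $CT^{-d}$ of them. Suppose that a cube $Q$ contains a point $y$ such that (iii) fails when $X_S=y$. Then a path on which $g<g(y)+D-\eta$ joins $y$ to a point $y'$ with $g(y')<g(y)-\eta$.

Among the cubes met by this path, choose a chain of distinct cubes, each touching the next, from $Q$ to a cube $Q'$ containing $y'$. Let $U$ be the union of these cubes, each enlarged threefold. Apply Poincaré's inequality on each enlarged cube and the Schwarz inequality along the chain. This gives
$$\int_Qw^2dx\le C\int_{Q'}w^2dx+CT^{2-d}\int_U|\nabla w|^2dx .$$
Multiply by the density of $\pi$ at $y$ and use (2.7). We obtain
$$P\{X_S\in Q\}\le\int_Qw^2d\pi\le Ce^{-\eta/T}+CT^{2-d}e^{(D-\eta)/T}\,T^{-3}e^{-D/T}\le CT^{-d-1}e^{-k^2}.$$
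Summing over these cubes $Q$ shows that (iii) fails with probability $o(2^{-k})$. ∎

Fix $q$ with $1<q<p/(p-1)$, and define the increasing closed sets
$$F_m=\{z:\ g(y)\ge g(z)-m|y-z|^q\ \text{ for all }y\}.$$

**LEMMA 3.** *For all $k$ and $x$, $P_{k,x}\{\Lambda^X\subset F_m\text{ for some }m\}=1$.*

PROOF. With probability one, (i)–(iii) hold in all late stages. Fix such a path, let $k$ be large, and write $\xi=X_{\tau_k}$. By (i) and (ii),
$$g(X_t)\le g(\xi)+D_j+C\eta_k\qquad\text{in every stage }j>k. \tag{2.8}$$
In particular, $g(z)\le g(\xi)+C\eta_k$ for $z\in\Lambda^X$.

Define $c_0>0$ by $c_0D_k=(D_k-D_{k+1})/(2L)$. The points within distance $c_0D_k$ of the closure of the path after $\tau_k$ form a connected set. By (2.8), this set lies in $K(\xi,D_k-\eta_k)$ when $k$ is large. Hence (iii) gives
$$g(y)\ge g(z)-C\eta_k\qquad\text{for }z\in\Lambda^X,\quad |y-z|\le c_0D_k .$$
Since $\eta_k=O(D_{k+1}^{\,q})$, this proves the required inequality for small $|y-z|$, uniformly in $z\in\Lambda^X$. For the remaining $y$ it follows from the boundedness of $g$, on enlarging $m$. ∎

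The halving of the temperature is essential to this argument. It produces the gap between $D_k$ and $D_{k+1}$, so that a well which the path cannot leave has already been searched to the bottom.

**LEMMA 4.** *With probability one, the sums*
$$\sum_{j=n}^{n'-1}\Big[a_j\big(E(Y_j\mid\mathcal F_j)-Y_j\big)+\sqrt{2a_jT_j}\,\zeta_j\Big]$$
*tend to zero as $n\to\infty$, uniformly over $n'>n$ with $t_{n'}-t_n\le2$. The same is true of the increments of the noise term in (2.5) over intervals of length at most 2.*

PROOF. By (2.1) and (2.3), $\sum a_j^2T_j^{-2}<\infty$. As in [1, Lemma 2], the series of the first terms therefore converges with probability one.

For the normal terms, consider the block of indices with $i\le t_j<i+1$. The probability that some partial sum in this block exceeds $\epsilon$ in norm is at most $C\exp(-\epsilon^2(\log i)^p/C)$. This is summable in $i$ because $p>1$. The same estimate applies to (2.5). ∎

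**LEMMA 5.** *There are numbers $\epsilon_k\to0$ such that, for every nonempty closed subset $F$ of the torus, with probability one*
$$\big|P\{\Lambda\subset F\mid\mathcal F'_{n_k}\}-P_{k,z_{n_k}}\{\Lambda^X\subset F\}\big|\le\epsilon_k .$$

PROOF. Let $\kappa$ be a function on the torus with $0\le\kappa\le1$ and Lipschitz constant at most one. Fix large $k'<k''$, put $N=n_{k'}$, and let $E'$ denote expectation given $\mathcal F'_N$. Define
$$u(t,x)=E\Big\{\exp\Big(-\int_t^{\tau_{k''}}\kappa(X_s)\,ds\Big)\,\Big|\,X_t=x\Big\},\qquad Z_n=\exp\Big(-\sum_{j=N+1}^na_j\kappa(x_j)\Big).$$
We shall show that
$$|E'Z_{n_{k''}}-u(\tau_{k'},z_N)|\le\epsilon_{k'}, \tag{2.9}$$
where $\epsilon_{k'}\to0$ and $\epsilon_{k'}$ does not depend on $\kappa$ or $k''$.

Consider a stage $k$ with $k'<k\le k''$, and write $T=2^{-k}$ and $b=b_k$. At step $n$, the notation $O^*(A)$ means a quantity which, for every $\epsilon>0$, is bounded by $C_\epsilon a_n^{-\epsilon}A$. By (2.3), every fixed power of $1/T$ is $O^*(1)$. Unmarked norms are supremum norms.

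*Step 1: bounds on $u$.* By the Feynman–Kac formula, $u$ is a strong solution within the stage of
$$\partial_tu+T\Delta u-b\cdot\nabla u-\kappa u=0, \tag{2.10}$$
and $0\le u\le1$. The coefficients do not depend on $t$. Taking difference quotients, we see that the time derivatives of $u$ solve the same equation.

Rescale and apply Lemma 1(b) repeatedly. For $\tau_{k-1}\le t\le\tau_k-T^4$ and $j\le2$, the functions $\partial_t^ju$ and $\nabla\partial_t^ju$ are bounded by $CT^{-C}$. So is the spatial Hölder constant of $\nabla u$ of any fixed order less than one. By (2.10), so are $\Delta u$ and $\Delta\partial_tu$. The time $\tau_{k-1}$ may be treated as interior, since the solution of (2.10) can be continued to earlier times.

Rescaling space and time by the temperature also shows that $u(\tau_k,\cdot)$ has Lipschitz constant at most $C/T$. Here we use stage $k+1$ if $k<k''$, while $u(\tau_{k''},\cdot)=1$.

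*Step 2: one step of the recursion.* Let $G_s=e^{s\Delta}$. With $\lambda=s|\xi|^2$, let $R_s$ and $J_s$ be the convolution operators with Fourier multipliers
$$\frac{\lambda}{e^\lambda-1}\qquad\text{and}\qquad\frac1\lambda\Big(1-\frac\lambda{e^\lambda-1}\Big).$$
Comparison of multipliers gives
$$(G_s-I)R_s=sG_s\Delta,\qquad I-R_s=-sJ_s\Delta . \tag{2.11}$$
The kernel of $R_1$ is a Schwartz function. The kernel $\chi$ of $J_1$ is even, and differs by a Schwartz function from the kernel of $\int_0^1G_s\,ds$. Hence $\chi$ and $\nabla\chi$ are integrable and have finite absolute moments of all orders. Differentiating the multiplier of $R_s$ in $s$ gives $\|(R_s-R_{s'})\phi\|\le C|s-s'|\,\|\Delta\phi\|$.

Let $n^*$ be the last index with $t_{n^*}\le\tau_k-T^4$. For $n_{k-1}\le n\le n^*$ put
$$s_n=a_nT,\qquad u_n=u(t_n,\cdot),\qquad W_n=R_{s_n}u_n,\qquad \delta_n=a_n^2+a_n-a_{n+1}.$$
Step 1 and (2.11) give $W_n=u_n+O^*(a_n)$ and $\nabla W_n=O^*(1)$. The Hölder bounds on $\nabla u_n$ give $\nabla^2W_n=O^*(1)$. For $n<n^*$ we also have
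$$W_{n+1}=W_n+a_n\partial_tu_n+O^*(\delta_n).$$

Expand about $x_{n+1}$. Given $\mathcal F_{n+1}$, the expectation of $e^{-a_{n+1}\kappa(x_{n+1})}W_{n+1}(z_{n+1})$ is
$$\big[W_n+a_n(\partial_tu_n-b\cdot\nabla W_n-\kappa u_n)\big](x_{n+1})+O^*(\delta_n).$$
By (2.10), the function in brackets equals $W_n-s_n\Delta u_n+a_ne_n$ almost everywhere, where
$$e_n=b\cdot\nabla(u_n-W_n).$$
Averaging over $\zeta_n$ amounts to applying $G_{s_n}$. The first identity in (2.11) therefore gives
$$E\{Z_{n+1}W_{n+1}(z_{n+1})\mid\mathcal F'_n\}=Z_nW_n(z_n)+a_nZ_n\,G_{s_n}e_n(z_n)+O^*(\delta_n). \tag{2.12}$$

*Step 3: the cancellation.* We claim that for $0<\sigma\le1$,
$$\|G_\sigma e_n\|=O^*(a_n\sigma^{-1/2}),\qquad\|\nabla G_\sigma e_n\|=O^*(a_n/\sigma). \tag{2.13}$$
Write $s=s_n$. By (2.10) and (2.11),
$$e_n=-a_n\,b\cdot\nabla J_s\big(b\cdot\nabla u_n+\kappa u_n-\partial_tu_n\big),$$
where
$$\nabla J_s\phi(x)=s^{-1/2}\int\nabla\chi(v)\,\phi(x-\sqrt s\,v)\,dv .$$
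The Lipschitz function $\kappa u_n-\partial_tu_n$ contributes $O^*(a_n)$. By the Hölder bounds, replacing $\nabla u_n(x-\sqrt s\,v)$ by $\nabla u_n(x)$ also causes an error $O^*(a_n)$.

Because $b$ is a gradient, its components satisfy $\partial_iJ_sb^{(l)}=\partial_lJ_sb^{(i)}$. Hence
$$e_n(x)=-\frac{a_n}{\sqrt s}\int\big[\nabla u_n(x)\cdot\nabla\chi(v)\big]\,\big[b(x)\cdot b(x-\sqrt s\,v)\big]\,dv+O^*(a_n).$$
Integrate over $x\in\mathbb R^d$ against a translate of the kernel of $G_\sigma$, and let $\Phi(x)$ be that translate multiplied by $\nabla u_n(x)$. The substitution $(x,v)\mapsto(x-\sqrt s\,v,-v)$ preserves the second bracket and changes the sign of $\nabla\chi$. We may therefore replace $\Phi(x)$ by $\frac12[\Phi(x)-\Phi(x-\sqrt s\,v)]$.

The $L^1(dx)$ norm of this difference is $O^*(\sqrt s\,(1+|v|)\,\sigma^{-1/2})$. This proves the first bound in (2.13). The second follows from $G_\sigma=G_{\sigma/2}G_{\sigma/2}$.

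*Step 4: summation.* Fix $n<n^*$ in the stage, and let $i_0$ be the first index of the stage with $t_n-t_{i_0}\le1$. For $i_0\le i\le n$ put $\sigma_i=s_i+\dots+s_n$ and $\phi_i=G_{\sigma_i}e_n$.

For $i>i_0$ we have $E\{\phi_i(x_i)\mid\mathcal F'_{i-1}\}=\phi_{i-1}(z_{i-1})$. Also $|z_i-x_i|=a_i|Y_i|$ and $|Z_i-Z_{i-1}|\le a_i$. So (2.13) gives
$$E'Z_i\phi_i(z_i)-E'Z_{i-1}\phi_{i-1}(z_{i-1})=O^*(a_na_i/\sigma_i).$$
Now $\sum_i a_i/\sigma_i\le T^{-1}(1+\log(2/a_n))=O^*(1)$. Summing over $i$ and applying (2.13) to $\phi_{i_0}$, we obtain
$$E'Z_nG_{s_n}e_n(z_n)=O^*\big(a_n\min\{1,\,t_{n+1}-\tau_{k-1}\}^{-1/2}\big).$$

Insert this in (2.12), sum over $n_{k-1}\le n<n^*$, and replace $W$ by $u$ at the two ends. With $\epsilon=\min(\frac12,2-\nu)$, the change in $E'Z_nu(t_n,z_n)$ between $n_{k-1}$ and $n^*$ is at most
$$C\sum_{n\text{ in stage }k}a_n^{-\epsilon}\delta_n+Ca_{n_{k-1}}^{1-\epsilon}$$
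in absolute value. The last term is at most $C2^{-k}$, by (2.3).

The rest of the stage lasts at most $2T^4$. In that time both $z_n$ and the diffusion move by at most $CT^2$ in mean, and the exponential factors change by at most $CT^4$. Since $u(\tau_k,\cdot)$ has Lipschitz constant $C/T$, the further change in $E'Z_nu(t_n,z_n)$ up to $n_k$ is at most $C2^{-k}$.

The series $\sum a_n^{-\epsilon}\delta_n$ converges, by (2.1) and the monotonicity of $a_n$. Summing over the stages proves (2.9).

*Step 5: limit sets.* Let $k''\to\infty$ in (2.9). Then multiply $\kappa$ by a positive constant and let the constant tend to zero. It follows that the conditional probabilities of the events
$$\sum a_n\kappa(x_n)<\infty\qquad\text{and}\qquad\int^\infty\kappa(X_t)\,dt<\infty$$
differ by at most $\epsilon_{k'}$.

By Lemma 4, $|x_{n'}-x_n|\le L(t_{n'}-t_n)+o(1)$ when $0\le t_{n'}-t_n\le2$. So the series diverges whenever $\kappa$ is positive at a point of $\Lambda$. The same holds for the integral and $\Lambda^X$.

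Take $\kappa(x)=\min\{1,(\operatorname{dist}(x,F)-1/i)^+\}$ and let $i\to\infty$. Up to null sets, the two events decrease to $\{\Lambda\subset F\}$ and $\{\Lambda^X\subset F\}$. ∎

**THEOREM 1.** *Assume A, B and (2.1). Let $p>1$, let $1<q<p/(p-1)$, and let $\alpha$ be arbitrary. With probability one, if the sequence (2.2) is bounded, then its set of limit points is connected and each limit point $z$ satisfies*
$$f_\alpha(x)\ge f_\alpha(z)-O(|x-z|^q)\qquad\text{as }x\to z. \tag{2.14}$$
*If C also holds, the sequence is bounded with probability one.*

PROOF. Fix a closed cube $Q$. By reflection, choose a periodic Lipschitz function $g$ which equals $f_\alpha$ within distance one of $Q$. Take $g_k=g$, and take for $b_k$ a bounded periodic version of $\nabla g$ which equals $M-\alpha$ on $Q$. Run (2.4) with $Y_n=y_n-\alpha$ until the first exit from $Q$, and with $Y_n=b_k(x_n)$ from then on. This process coincides with (2.2) on the paths which never leave $Q$.

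By Lemmas 3 and 5, $\lim_mP\{\Lambda\subset F_m\}\ge1-\epsilon_k$ for every $k$. So this limit is one, and (2.14) holds on almost every path which stays in $Q$. On these paths $x_{n+1}-x_n\to0$ by Lemma 4, so the limit set is connected. A sequence of cubes increasing to $\mathbb R^d$ accounts for all bounded paths.

Under C, the proof of Lemma 4 applies directly to (2.2). Take $n$ large and $1\le t_{n'}-t_n\le2$. For $n\le j\le n'$, let $\hat x_j$ be $x_j$ less the noise accumulated since step $n$. Then $|\hat x_j-x_j|\le1$ and $\hat x_{j+1}=\hat x_j+a_j(\alpha-M(x_j))$. Condition C gives
$$|\hat x_{j+1}|^2\le(1-a_j/c)|\hat x_j|^2+Ca_j .$$
Hence $|x_j|\le|x_n|+C$ throughout the block, and $|x_{n'}|\le e^{-1/(2c)}|x_n|+C$. Iterating over successive blocks proves boundedness. ∎

The next lemma says that for almost every $\alpha$ the second order necessary condition for a minimum is also sufficient.

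**LEMMA 6.** *For every locally Lipschitz $f$ there is a Lebesgue null set $\mathcal N_f\subset\mathbb R^d$ such that, for $\alpha\notin\mathcal N_f$ and every $z$,*
$$\liminf_{x\to z}\frac{f_\alpha(x)-f_\alpha(z)}{|x-z|^2}\ne0 .$$

PROOF. The assertion is local in $z$, and a countable union of null sets is null. We may therefore assume that $f$ is bounded and Lipschitz. For each positive integer $m$ put
$$\hat f_m(y)=\min_x\Big[f(x)+\frac m2|x-y|^2\Big].$$
The function $\hat f_m(y)-m|y|^2/2$ is concave, so Lemma 1(c) applies to $\hat f_m$.

Let $E_m$ be the closed set of points $y$ at which $\hat f_m$ is differentiable and
$$|\hat f_m(y+h)-\hat f_m(y)-\nabla\hat f_m(y)\cdot h|\le\frac m2|h|^2\qquad\text{for all }h.$$
For $y,y'\in E_m$, compare these expansions at $y'$ and at the points $y'+h$ with $|h|=|y-y'|$. This gives $|\nabla\hat f_m(y)-\nabla\hat f_m(y')|\le3m|y-y'|$.

Extend $\nabla\hat f_m$ from $E_m$ to a Lipschitz map of $\mathbb R^d$. At almost every point of $E_m$, the derivative of the extension is the matrix of the second order expansion of $\hat f_m$. By the area formula, the points of $E_m$ where that expansion fails to exist, or has a singular matrix, have a null image under $\nabla\hat f_m$. Let $\mathcal N_f$ be the union of these images over $m$.

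Suppose that $\alpha\notin\mathcal N_f$ and that the lower limit at $z$ is nonnegative. Put $\varphi(v)=f_\alpha(z+v)-f_\alpha(z)$. For some $m$ we have $\varphi(v)\ge-m|v|^2/4$ for all $v$. With $y=z+\alpha/m$, completing the square gives
$$\hat f_m(y+h)-\hat f_m(y)-\alpha\cdot h=\min_v\Big[\varphi(v)+\frac m2|v-h|^2\Big]. \tag{2.15}$$
The right side lies between $-m|h|^2/2$ and $m|h|^2/2$. So $y\in E_m$ and $\nabla\hat f_m(y)=\alpha$. By the choice of $\alpha$, the second order expansion at $y$ exists and its matrix is nonsingular.

Any minimizing $v$ in (2.15) satisfies $|v|\le4|h|$, so the right side is at least $-o(|h|^2)$. The matrix is therefore positive semidefinite, and hence positive definite. Taking $v=h$ shows that $\varphi(h)$ is at least the left side of (2.15). Thus the lower limit is positive. ∎

**THEOREM 2.** *Assume A, B and (2.1). Let $1<p<2$, and let $\alpha$ lie outside the null set $\mathcal N_f$. With probability one, if the sequence (2.2) is bounded, then it converges to a point $\theta$ such that, for some $\delta>0$,*
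$$f_\alpha(x)\ge f_\alpha(\theta)+\delta|x-\theta|^2\qquad\text{whenever }|x-\theta|\le\delta .$$
*If C also holds, this convergence takes place with probability one.*

PROOF. Since $p<2$, we may take $q>2$ in Theorem 1. At every limit point the lower limit in Lemma 6 is then nonnegative, and hence positive. So every limit point is a strict local minimum with quadratic growth.

A function has at most countably many strict local minima, since each is the unique minimum on some ball with rational center and radius. The limit set is thus nonempty, countable and connected. It is therefore a single point. ∎

If $M$ is continuous at $\theta$, then $f$ is differentiable there with gradient $M(\theta)$, and so $M(\theta)=\alpha$.

## 3. Approximation of a minimum of a regression function

Suppose now, as in the problem of Kiefer and Wolfowitz [21], that the observations are real. We assume:

**D.** An observation at $x$ has mean $f(x)$, where $f$ is locally Lipschitz, and its variance is bounded on bounded sets.

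Let $\omega_n$ be uniform on the unit sphere and independent of the past. Take observations $y_n'$ and $y_n''$ at $x_n+T_n\omega_n$ and $x_n-T_n\omega_n$, and use in (2.2) the vector
$$y_n=\frac d{2T_n}(y_n'-y_n'')\,\omega_n . \tag{3.1}$$
This is the usual estimate of a smoothed gradient; see [22].

**THEOREM 3.** *Assume D and (2.1). For the scheme (2.2), (3.1), the assertion of Theorem 1 about bounded sequences holds when $p>1$. That of Theorem 2 holds when $1<p<2$ and $\alpha\notin\mathcal N_f$.*

PROOF. Choose $Q$ and $g$ as in the proof of Theorem 1. Let $g_k(x)$ be the average of $g$ over the ball of radius $2^{-k}$ about $x$. Then $g_k$ has Lipschitz constant at most $L$, and $|g_k-g|\le L2^{-k}$.

If $n$ is in stage $k$ and $x_n\in Q$, the divergence theorem gives $E(y_n-\alpha\mid\mathcal F_n)=\nabla g_k(x_n)$. By D, $E(|y_n-\alpha|^2\mid\mathcal F_n)\le CT_n^{-2}$. These are the requirements of (2.4), so the proofs for bounded sequences apply unchanged. ∎

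## 4. Failure of the method outside the range $1<p<2$

**THEOREM 4.** *Let $d\ge1$, and let $\{a_n\}$ satisfy (2.1).*

(a) *If $0<p\le1$ and A and B hold, then for every $\alpha$ the sequence (2.2) has probability zero of converging.*

(b) *If $p\ge2$, there are a regression function satisfying A, B and C, observed without error, and a set of $\alpha$ of positive measure, for each of which (2.2) converges with positive probability to a point that is not a local minimum of $f_\alpha$.*

PROOF OF (a). Fix a rational $\delta\in(0,1/4)$. For large $k$, stage $k$ contains at least $\exp(2^k)$ disjoint blocks of indices, each of duration between $\delta$ and $2\delta$. In each block, the first coordinate of the sum of the normal terms has variance at least $2\delta2^{-k}$. It therefore exceeds $\sqrt\delta$ with probability at least $\exp(-2^{k-1})$. These events are independent, so infinitely many of them occur with probability one.

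On almost every bounded path, $\sum a_n(y_n-M(x_n))$ converges and $|M(x_n)-\alpha|$ is bounded by some $L$. On infinitely many blocks the first coordinate of $x_n$ then increases by at least $\sqrt\delta-2L\delta-o(1)$. For small $\delta$ this excludes convergence. ∎

PROOF OF (b). Let $d=1$ first. We add to a parabola narrow pits which lie below its minimum. They are enclosed by walls which become impassable before the pits can attract much probability.

For integers $k_1<k_2<\cdots$ put
$$\ell_i=k_i^{1/4}2^{-k_i/2},\qquad h_i=\tfrac12(D_{k_i}+D_{k_i+1}),\qquad\rho_i=2^{-i}\ell_i/100 .$$
Choose the $k_i$ large and increasing so fast that
$$\rho_i\ge8i\,2^{-k_i/2},\qquad 8\sqrt{\eta_{k_{i+1}}}\le\rho_i,\qquad\ell_i^2\le h_i,\qquad h_{i+1}\le2^{-k_i}. \tag{4.1}$$
Then $\ell_{i+1}\le\rho_i/8$. Because $p\ge2$, we also have $h_i\le2^{-k_i/2}\le\rho_i/8$.

Consider the even, piecewise linear function which equals $-\ell_i^2$ at $0$, equals $h_i$ at $\pm h_i$, and vanishes for $|x|\ge2h_i$. Center a copy at each multiple of $\ell_i$, omitting those copies whose support meets the support of a copy placed for a smaller $i$. Let $\psi_i$ be the sum of the remaining copies, and put
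$$f(x)=\tfrac12x^2+\sum_i\psi_i(x).$$
The supports are disjoint, so the series has Lipschitz constant at most 2. Let $M=f'$ where the derivative exists, let $M(x)=x$ elsewhere, and let $y_n=M(x_n)$. Conditions A, B and C hold.

Fix $\alpha\in[0,1]$ whose distance from the multiples of $\ell_i$ is at least $\rho_i$ for every $i$. Such $\alpha$ form a set of positive measure. Up to a constant, $f_\alpha$ equals
$$g(x)=\tfrac12(x-\alpha)^2+\sum_i\psi_i(x).$$
Each $\psi_i$ vanishes within $3\rho_i/4$ of $\alpha$. Hence $g(\alpha)=0$, and the two copies in $\psi_i$ adjacent to $\alpha$ were not omitted. At their centers $g\le-\ell_i^2/2$. Thus $\alpha$ is not a local minimum.

Make $g$ periodic without changing it on $[-2,3]$, and consider (2.5) with $g_k=g$. Let $V_i$ be the interval about $\alpha$ between the nearest peaks of $\psi_i$, and let
$$I_i=\{x:|x-\alpha|\le\rho_i/2\}\subset V_i .$$
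We have $g\le\eta_{k_i}$ on $I_i$, and $g\ge h_i$ at the ends of $V_i$.

Start the diffusion in $I_i$ at time $\tau_{k_i}$, with $i$ large. Except with probability $2^{-k_i}$, the conclusions of Lemma 2 hold in all later stages. Then (2.8) gives $g(X_t)\le D_{k_i+1}+C\eta_{k_i}<h_i$, so the path never leaves $V_i$.

We next locate the path at the end of stage $k=k_{i+1}$. Write $T=2^{-k}$, $\ell=\ell_{i+1}$ and $h=h_{i+1}$. On $V_i$, the function $g-\sum_{j>i}\psi_j$ decreases toward $\alpha$ from both sides, while $\sum_{j>i}\psi_j$ takes values in $[-\ell^2,h]$. Since $h+\ell^2<D_k-\eta_k$, we have $\alpha\in K(X_{\tau_k},D_k-\eta_k)$. Lemma 2(iii) gives $g(X_{\tau_k})\le\eta_k$, and therefore
$$X_{\tau_k}\in I=\{x:|x-\alpha|\le2\sqrt{\eta_k}\}.$$

Condition on the position at the beginning of stage $k$. By (2.7), the Lebesgue density of $X_{\tau_k}$ is at most $v^2e^{-g/T}$, where $v$ is a positive multiple of $w$ satisfying
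$$\int v^2e^{-g/T}dx=2,\qquad\int(v')^2e^{-g/T}dx\le CT^{-3}e^{-D_k/T}.$$
On $I$ we have $g\le h+2\eta_k$. The Schwarz inequality then shows that the oscillation of $v$ on $I$ is at most one for large $i$. Also $g\le2T$ for $|x-\alpha|\le\sqrt T$, so $\min_Iv^2\le CT^{-1/2}$. The density on $I$ is consequently at most $CT^{-1/2}e^{-g/T}$.

The part of $I$ where $\psi_{i+1}<0$ has length at most $C\ell\sqrt{\eta_k}\le C\eta_k$, and there $e^{-g/T}\le e^{\sqrt k}$. On the rest of $I$ we have $g\ge(x-\alpha)^2/2-T$. Using (4.1), we find
$$P\{X_{\tau_k}\in I\setminus I_{i+1}\}\le Ck^22^{-k/2}e^{\sqrt k}+Ce^{-8i^2}.$$

All these probabilities of failure are summable in $i$, and the intervals $V_i$ shrink to $\alpha$. Hence
$$P_{k_i,x}\{X_t\to\alpha\}\ge\tfrac34\qquad\text{for all }x\in I_i\text{ and all large }i .$$

Now run (2.4) with $Y_n=b_k(x_n)$, where $b_k=M-\alpha$ on $[-2,3]$. For $N=n_{k_i}$, the variable $x_N$ has a positive density and $|z_N-x_N|\le La_N=o(\rho_i)$. So $z_N\in I_i$ with positive probability. By Lemma 5 with $F=\{\alpha\}$, the periodic recursion converges to $\alpha$ on the torus with positive probability.

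By the Markov property, there are then an index $n>1$ and a set of states of positive Lebesgue measure from which, with positive probability, the recursion stays within distance one of $\alpha$ and converges to it. On these paths it agrees with (2.2). Since the variable $x_n$ of (2.2) has a positive density, (b) follows for $d=1$.

For $d>1$, add to $f$ half the sum of the squares of the other coordinates. The first coordinate evolves as before, and by Theorem 1 each other coordinate converges to the corresponding coordinate of $\alpha$. With positive probability the limit is thus $\alpha$, which is not a local minimum. ∎
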